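# Sharp Low-Rank Tensor Transitions (S-LoRT): The Exact Minimax Error of Transferable Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning allows a low-tubal-rank tensor to be estimated from few target samples when related source tasks are available. Existing guarantees, including that of Low-Rank Tensor Transitions (LoRT), determine the error only up to unspecified constants. We find the minimax error to within a factor $1+o(1)$ when the slices are large and the sources hold most of the data. It solves a scalar equation, which remains valid when the target sample is far too small to identify the tensor. For square slices, the best constants in the two terms of the LoRT bound are $2$ and $\sqrt{32/27}$. We propose S-LoRT, a polynomial-time two-step estimator that attains this error without knowing the size of the model shift. We also prove a matching lower bound for all estimators.

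## 1. Introduction

Tensor regression has many parameters and often few samples. Wang et al. (2025) address this by borrowing from $K$ source tasks with $N_S$ samples each. The target has $N_T$ samples and a $d_1\times d_2\times d_3$ parameter of tubal rank $r$, with $d_1\ge d_2$. Let $N=N_T+KN_S$, and let $\bar h$ be the average distance from the sources to the target in tubal nuclear norm. Their main result (Theorem 4.3) states that LoRT satisfies

$$\|\hat{\mathcal W}-\mathcal W^{(0)}\|_F^2\lesssim \frac{rd_1d_3}{N}+\bar h\sqrt{\frac{d_1}{N_T}}. \tag{1}$$

Its hypotheses include $N_T\gtrsim rd_1d_3$, $N_S\gtrsim K^2rd_1d_3$ and $\bar h\sqrt{d_1/N_T}\to0$.

Rates of this form are optimal in order for related vector and matrix problems (Li et al., 2022; He et al., 2024; Liu et al., 2025). They do not say what accuracy a given sample can deliver, or whether an estimator wastes part of it. This raises a question:

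*What is the smallest error that any method can guarantee, constant included?*

For $d\times d$ slices, unit variances and a common shift radius $h$, the answer in the main regime is the solution $R$ of

$$R=\frac{2rdd_3}{N}+\sqrt{\frac{32}{27}}\;h\,\sqrt{\frac{d\,(1+R)}{N_T}}. \tag{2}$$

Our contributions are as follows.

- **An estimator with a sharp guarantee.** S-LoRT attains (2) and its analogue for rectangular slices. It combines optimal singular value shrinkage with message passing.
- **Weaker sample size conditions.** We need only $N_T\gg d_1$, $N_S\gg rd_1d_3$ and $\bar h\sqrt{d_1/N_T}=O(1)$. The factor $1+R$ in (2) gives the exact cost of leaving the range of (1).
- **A matching lower bound.** No estimator, however slow, improves on $R$ by a constant factor. This holds for every common radius in our regime at which transfer can improve the order of the error.

Sections 2 and 3 give the notation and the problem. Section 4 presents the method and the theorems, and Section 5 states the limitations. Related work and all proofs are in the appendix.

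## 2. Notations and Preliminaries

**Notations.** Limits are taken as $d_1\to\infty$, and $a\ll b$ means $a=o(b)$. "With high probability" (w.h.p.) means with probability tending to one. We write $p=rd_1d_3$. A sample of $n$ covariates is viewed as a linear map $\mathbf X$ from tensors to $\mathbb R^n$, with adjoint $\mathbf X^\top$.

**The t-SVD Framework.** Fix an orthogonal transform along the third mode. We identify a tensor $\mathcal A$ with the block-diagonal matrix of its transformed frontal slices $\mathcal A_{[1]},\dots,\mathcal A_{[d_3]}$. The singular values $s_i(\mathcal A)$, the rank, the tubal nuclear norm $\|\mathcal A\|_\star$ and the spectral norm $\|\mathcal A\|$ are those of this matrix. The tubal rank is the largest rank of a slice. The transform preserves inner products and i.i.d. centered Gaussian laws.

**Spectral Shrinkage.** Let $\beta\in(0,1]$ and $y_\pm=1\pm\sqrt\beta$. The optimal shrinker of Shabalin & Nobel (2013) and Gavish & Donoho (2017) is

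$$\eta_0(y)=y^{-1}\sqrt{(y^2-y_+^2)(y^2-y_-^2)}\ \text{ for } y>y_+,\qquad \eta_0(y)=0\ \text{ otherwise}.$$

Its limiting loss on one singular value $x$ is

$$m(x)=x^2\left[1-\frac{(1-\beta/x^4)_+^2}{(1+1/x^2)(1+\beta/x^2)}\right]. \tag{3}$$

Define

$$F(t)=\sup\Big\{\sum_i m(x_i):\ x_i\ge0,\ \sum_i x_i\le t\Big\},\qquad \kappa=\max_{x>0}\frac{m(x)}{x},$$

and let $x_*$ attain the maximum. For $\beta=1$ and $x\ge1$ we have $m(x)=2-x^{-2}$. In that case $x_*=\sqrt{3/2}$, $m(x_*)=4/3$ and $\kappa=\sqrt{32/27}$.

## 3. Problem Formulation

**Target and Source Tasks.** Task $0$ is the target, with $N_0=N_T$ samples. Tasks $1,\dots,K$ are the sources, with $N_k=N_S$. We observe

$$y_i^{(k)}=\langle\mathcal X_i^{(k)},\mathcal W^{(k)}\rangle+\xi_i^{(k)},\qquad i=1,\dots,N_k.$$

The parameter space is that of Wang et al. (2025):

$$\mathbb W(r,\mathbf h)=\big\{(\mathcal W^{(k)})_{k=0}^K:\ \mathcal W^{(0)}\text{ has tubal rank at most }r,\ \|\mathcal W^{(k)}-\mathcal W^{(0)}\|_\star\le h_k\big\}.$$

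**Assumption 3.1** (Gaussian designs and noises). All covariate entries and noises are independent centered Gaussians. Their variances depend only on the task, are known, and are bounded above and away from zero.

We rescale each task so that its design is standard, and write $\nu_k^2$ for the resulting noise variance. Let $\nu_S^2$ be the harmonic mean of $\nu_1^2,\dots,\nu_K^2$, and put

$$w_k=\frac{\nu_S^2}{K\nu_k^2},\qquad \bar h=\sum_{k=1}^K w_kh_k .$$

In the regime below, this $\bar h$ has the same order as the one in (1). The two are asymptotically equal when the $\nu_k$ coincide.

**Assumption 3.2** (Asymptotic regime).

- (a) $d_2/d_1\to\beta\in(0,1]$, $r\ll d_1$, $rd_3\to\infty$ and $\log(Kd_3)\ll d_1$.
- (b) $d_1\ll N_T\ll N$ and $N_S\gg p$.
- (c) $\bar h\sqrt{d_1/N_T}$ is bounded.

**Problem Objective.** We call a sequence $R$ the *minimax error* if two things hold for every $\delta\in(0,1)$. Some estimator has squared error at most $(1+\delta)R$ w.h.p., uniformly over $\mathbb W(r,\mathbf h)$. No estimator has this property with $(1-\delta)R$.

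- **Q1**: *What is the minimax error?*
- **Q2**: *Can it be attained in polynomial time without knowing $\mathbf h$?*

## 4. Sharp Low-Rank Tensor Transitions

### 4.1. The S-LoRT Estimator

Fix $\varepsilon\in(0,1/2)$ and an integer $T\ge1$. Let $\chi$ equal $0$ below $y_++\varepsilon$, equal $1$ above $y_++2\varepsilon$, and be linear in between. Put

$$\eta=\chi\eta_0,\qquad \varphi(y)=\eta(y)\,(y-\eta_0(y)).$$

The operator $\mathsf S_\lambda$ replaces each singular value $s$ by $\lambda\eta(s/\lambda)$. We also write $\Phi_\lambda(\mathcal A)=\sum_i\varphi(s_i(\mathcal A)/\lambda)$.

Each task reserves $n'=\lceil\varepsilon N_k\rceil$ samples $(\mathbf X',\mathbf y')$ for a *pilot*

$$\arg\min_\Theta\ \frac1{2n'}\|\mathbf y'-\mathbf X'\Theta\|_2^2+8\nu_k\sqrt{d_1/n'}\,\|\Theta\|_\star . \tag{4}$$

The number of its remaining samples is denoted by $n$.

**Step 1: Joint Low-rank Learning.**

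S1 *Local fits.* Source $k$ computes its pilot $\tilde{\mathcal W}_k$. On its remaining samples it forms the residual $\boldsymbol\rho_k=\mathbf y_k-\mathbf X_k\tilde{\mathcal W}_k$.

S2 *Debiasing and shrinkage.* Set

$$\mathcal Y=\sum_kw_k\Big(\tilde{\mathcal W}_k+\frac{\mathbf X_k^\top\boldsymbol\rho_k}{n}\Big),\qquad \tau_S^2=\frac{d_1}{n^2}\sum_kw_k^2\|\boldsymbol\rho_k\|_2^2,\qquad \mathcal A=\mathsf S_{\tau_S}(\mathcal Y).$$

S3 *Screening.* Obtain $\hat{\mathcal W}^{\rm a}$ from $\mathcal A$ by zeroing every slice with $\sum_{i>r}s_i(\mathcal A_{[j]})>d_1\sqrt{r/N_T}$.

**Step 2: Target-Specific Refinement.** Subtract $\langle\mathcal X_i^{(0)},\hat{\mathcal W}^{\rm a}\rangle$ from every target response, and let $\Theta_0$ be the resulting pilot. On the remaining data $(\mathbf X,\mathbf y)$, start from $\mathbf v_0=\mathbf y-\mathbf X\Theta_0$ and iterate

$$\begin{aligned}
\tau_t&=\sqrt{d_1}\,\|\mathbf v_t\|_2/n, &\qquad \mathcal U_t&=\Theta_t+\mathbf X^\top\mathbf v_t/n,\\
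\Theta_{t+1}&=\mathsf S_{\tau_t}(\mathcal U_t), & \mathbf v_{t+1}&=\mathbf y-\mathbf X\Theta_{t+1}+\tfrac{d_1}{n}\Phi_{\tau_t}(\mathcal U_t)\,\mathbf v_t .
\end{aligned}\tag{5}$$

The output is $\hat{\mathcal W}=\hat{\mathcal W}^{\rm a}+\Theta_T$.

The method consists of convex programs and singular value decompositions, and it never uses $\mathbf h$. Iteration (5) is a form of approximate message passing (Donoho et al., 2009). Romanov & Gavish (2018) proposed running it with optimal shrinkage.

### 4.2. Theoretical Analysis of S-LoRT

**Definition 4.1** (Critical error). Let $R_S=\nu_S^2\,r(d_1+d_2)d_3/N$. Define $R,\tau>0$ by

$$R=R_S+\tau^2F(\bar h/\tau),\qquad \tau^2=\frac{d_1(\nu_0^2+R)}{N_T}. \tag{6}$$

The solution exists and is unique (Appendix B). We first analyze Step 1.

**Theorem 4.2** (One-step S-LoRT). *Suppose Assumptions 3.1 and 3.2 hold and $\bar h=O(rd_3\tau)$. Then, w.h.p., $\mathcal E=\mathcal A-\sum_kw_k\mathcal W^{(k)}$ satisfies*

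$$\|\mathcal E\|_F^2\le(1+C\varepsilon)R_S+o(R),\qquad \|\mathcal E\|=o(\tau),\qquad \bar h\|\mathcal E\|=o(R),$$

*where $C$ does not depend on $\varepsilon$.*

The error of Step 1 is small in spectral norm. As a result, it adds to the cost of the model shift with no cross term at leading order.

**Theorem 4.3** (Refined S-LoRT). *Under the conditions of Theorem 4.2, for every $\delta>0$ there are constants $\varepsilon$ and $T$ such that*

$$\sup_{\mathbb W(r,\mathbf h)}\mathbb P\Big(\|\hat{\mathcal W}-\mathcal W^{(0)}\|_F^2>(1+\delta)R\Big)\to0 .$$

*They depend only on $\delta$, $\beta$ and the bounds in Assumptions 3.1 and 3.2(c).*

### 4.3. Optimality of S-LoRT

**Theorem 4.4** (Lower bound). *Suppose Assumptions 3.1 and 3.2 hold and $h_1=\dots=h_K=h\le x_*rd_3\tau$. Then for every $\delta\in(0,1)$,*

$$\liminf\ \inf_{\tilde{\mathcal W}}\ \sup_{\mathbb W(r,\mathbf h)}\mathbb P\Big(\|\tilde{\mathcal W}-\mathcal W^{(0)}\|_F^2>(1-\delta)R\Big)>0,$$

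*where the infimum is over all estimators.*

Together, Theorems 4.3 and 4.4 show that $R$ is the minimax error, which answers **Q1** and **Q2**.

**Corollary 4.5** (Explicit form). *Let $\gamma=\kappa\bar h\sqrt{d_1/N_T}$. Under Assumptions 3.1 and 3.2,*

$$R\le(1+o(1))\Big[\frac{\nu_S^2\,r(d_1+d_2)d_3}{N}+\gamma\sqrt{\nu_0^2+\gamma^2/4}+\frac{\gamma^2}2\Big],$$

*with equality if $\bar h\gg\sqrt{d_1/N_T}$. If instead $\bar h\le\beta^{1/4}\tau$, then $R=R_S+\bar h^2$.*

When $\gamma\to0$, as in (1), the best constants in its two terms are therefore $(1+\beta)\nu_S^2$ and $\kappa\nu_0$.

*Remark 4.6* (The range of $h$). The condition $h\le x_*rd_3\tau$ is automatic if $N_T\le m(x_*)p$. Indeed, if it fails, then

$$m(x_*)rd_3\le F(h/\tau)\le R/\tau^2<N_T/d_1 .$$

For larger $N_T$ the condition can fail. At its boundary, however, $R\ge m(x_*)\nu_0^2p/N_T$, and the parameter space only grows with $h$. Beyond that point, transfer cannot improve the order of the target-only rate $p/N_T$.

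## 5. Conclusion and Extensions

The minimax error of transferable tensor regression solves equation (6). It is the sum of a parametric term paid by the sources and a shift term paid by the target. S-LoRT attains it in polynomial time.

**Limitations and Extensions.**

- *Asymptotics.* Unlike (1), our theorems are limit statements and treat the variances as known. They do not cover bounded $rd_3$, unbounded aspect ratios or noiseless data.
- *Constant-factor gains.* We do not determine the constant when $N_T\asymp N$ or $h>x_*rd_3\tau$.
- *Unequal radii.* Theorem 4.3 allows any $\mathbf h$, but we prove optimality only for a common radius.

# Appendix

## A. Related Work

**Transfer Learning.** The scheme of pooling and then correcting on the target is taken from Li et al. (2022), He et al. (2024) and Wang et al. (2025). The last two also aggregate debiased local fits. Liu et al. (2025) prove matching rates for matrix completion under nuclear-norm shifts, with $N_T\asymp N$ in the upper bound.

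Recent work treats spectral similarity (Zhao et al., 2026), joint sparsity (Lim & Kolar, 2026), adaptation (Chakraborty & Maity, 2026) and federated tensor regression (Chen et al., 2026). These results hold up to constants or logarithms. We know of no earlier exact constant for transfer under nuclear-norm shifts.

**Low-rank Recovery.** Donoho & Gavish (2014) find the minimax denoising error within the class of soft thresholds. The functions $\eta_0$ and $m$ come from fixed-rank denoising (Shabalin & Nobel, 2013; Gavish & Donoho, 2017). Perturbations of growing rank are studied by Huang (2018), among others. Lemma C.2 supplies the uniform version that we need, which allows spikes of unbounded size.

**Message Passing and Information.** A fixed-point equation like (6) describes the minimax error of the Lasso over $\ell_p$ balls (Donoho et al., 2011). The state evolution of Berthier et al. (2020) and the Bayes formulas of Xu et al. (2025) take the sample size proportional to the ambient dimension. Our regime does not require this.

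We therefore analyze (5) directly by Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011), in an orthogonalized form similar to that of Lu (2021). The lower bound adapts the area argument of Montanari & Tse (2006) and Deshpande & Montanari (2014). It adds one measurement at a time, as in Reeves & Pfister (2019).

## B. Additional Preliminaries

**Conventions.** We argue along arbitrary sequences of parameters, which gives uniformity and lets us condition on independent data. Constants $C$ do not depend on $\varepsilon$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$ and on the iteration index.

A *noise tensor* has i.i.d. $N(0,1/d_1)$ entries. For fixed $\zeta>0$, one of its slices has norm above $y_++\zeta$ with probability at most $d_3e^{-cd_1}$. Its spectral norm is therefore at most $y_++o_P(1)$.

**Properties of $m$ and $F$.** We have $m(\sqrt s)=s$ for $s\le\sqrt\beta$. For $s\ge\sqrt\beta$, partial fractions give

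$$m(\sqrt s)=1+\beta-\frac\beta s-\frac{1-\beta}{s+1}+\frac{\beta(1-\beta)}{s+\beta}.$$

Differentiating shows that $m$ is increasing, and (3) shows that $m(x)/x^2$ is nonincreasing. Since $m(1)\ge1/2$,

$$\tfrac12(x\wedge1)^2\le m(x)\le x^2\wedge(1+\beta). \tag{B.1}$$

Integrating the partial fractions gives, as $S\to\infty$,

$$\int_0^S m(\sqrt s)\,\frac{ds}s=(1+\beta)\log S-\beta\log\beta+O(1/S). \tag{B.2}$$

Write $L(\Theta,\lambda)=\lambda^2\sum_im(s_i(\Theta)/\lambda)$. The two monotonicity properties imply

$$L(\Theta,\lambda')\le\max\{1,\lambda'^2/\lambda^2\}\,L(\Theta,\lambda). \tag{B.3}$$

They also give $F(t)\le F(at)\le a^2F(t)$ for $a\ge1$, so $F$ is continuous. Moreover:

- $F(t)\asymp t\wedge t^2$;
- $F(t)=t^2$ for $t\le\beta^{1/4}$;
- $\kappa t-m(x_*)\le F(t)\le\kappa t$.

Divide the first equation of (6) by $\nu_0^2+R$. As a function of $R$, the left side increases from $0$ to $1$ and the right side decreases to $0$. Hence there is exactly one solution. Using $F(t)\le\kappa t$ and Assumption 3.2,

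$$R=O(1),\qquad R_S\to0,\qquad \tau^2\asymp d_1/N_T\to0,\qquad R\asymp p/N+\bar h^2\wedge\bar h\tau. \tag{B.4}$$

**Proof of Corollary 4.5.** We have $R-R_S\le\gamma\sqrt{\nu_0^2+R}$, with asymptotic equality when $\bar h/\tau\to\infty$. Solve this quadratic and use $R_S\to0$. The last claim follows from $F(t)=t^2$ for $t\le\beta^{1/4}$. ∎

We use two published results.

**Fact B.1** (Benaych-Georges & Nadakuditi, 2012; Gavish & Donoho, 2017). *Let $Y=xuv^\top+Z$, where $x\ge0$ is fixed, $u,v$ are unit vectors, and $Z$ is one slice of a noise tensor. Then $s_1(Y)\to y(x)$ in probability, where $y(x)^2=(x^2+1)(x^2+\beta)/x^2$ for $x>\beta^{1/4}$ and $y(x)=y_+$ otherwise. For $x>\beta^{1/4}$, the top singular vectors satisfy*

$$x\langle u,\hat u\rangle\langle v,\hat v\rangle\to\eta_0(y(x))=\sqrt{x^2-m(x)}.$$

**Fact B.2** (Gordon, 1988). *Let $\mathbf X$ be a standard Gaussian design with $n$ rows, $n$ large. If a set of unit vectors has Gaussian width at most $\sqrt n/4$, then $\|\mathbf X\mathcal D\|_2\ge\sqrt n/2$ on that set with probability at least $1-e^{-cn}$.*

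## C. Theoretical Analysis of S-LoRT

**Supporting Lemmas.** The first is a standard bound in the style of Negahban & Wainwright (2011).

**Lemma C.1** (Pilot). *Let $\mathbf y=\mathbf X(\mathcal L+\Delta)+\boldsymbol\xi$ have $n\to\infty$ rows. Suppose $\operatorname{rank}\mathcal L\le s$, $sd_1\ll n$ and $\|\Delta\|_\star\le h$. Let $\hat\Theta$ minimize $\frac1{2n}\|\mathbf y-\mathbf X\Theta\|_2^2+\lambda\|\Theta\|_\star$. Outside an event of probability $e^{-cn}$, the condition $\|\mathbf X^\top\boldsymbol\xi\|\le n\lambda/2$ implies*

$$\|\hat\Theta-\mathcal L-\Delta\|_F^2\le C(s\lambda^2+h\lambda+h^2d_1/n).$$

For a sequence $q\ge1$, call $\Theta$ *$q$-spiked* if both of the following hold:

- $\sum_i(s_i(\Theta)\wedge1)^2=O(q)$;
- for each fixed $\zeta>0$, every slice has $o(d_1)$ singular values above $\zeta$, uniformly over slices.

**Lemma C.2** (Shrinkage with many spikes). *Let $\Theta$ be deterministic and $q$-spiked, and let $\mathcal Z_0,\dots,\mathcal Z_t$ be independent noise tensors, with $t$ fixed. Let*

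$$\mathcal U=\Theta+\lambda\sum_sa_s\mathcal Z_s+\mathcal D.$$

*Here $\mathbf a,\lambda,\mathcal D$ are random and may depend on the $\mathcal Z_s$. They satisfy $\|\mathbf a\|_2=1$, $\lambda>0$, $\lambda+1/\lambda=O_P(1)$ and $\|\mathcal D\|_F=o_P(\sqrt q)$. Put $\hat\Theta=\mathsf S_\lambda(\mathcal U)$ and $\Theta^\circ=\mathsf S_\lambda(\mathcal U-\mathcal D)$. Then:*

- *(a) $\|\hat\Theta-\Theta\|_F^2\le(1+C\varepsilon)L(\Theta,\lambda)+o_P(q)$.*
- *(b) $\langle\mathcal Z_s,\hat\Theta-\Theta\rangle=\lambda a_s\Phi_\lambda(\mathcal U)+o_P(q)$ for each $s$.*
- *(c) $\|\hat\Theta-\Theta^\circ\|_F=o_P(\sqrt q)$. W.h.p., $\|\Theta^\circ-\Theta\|\le7\lambda$ and $\operatorname{rank}\Theta^\circ_{[j]}\le\operatorname{rank}\Theta_{[j]}$ for all $j$.*

**Lemma C.3** (The iteration). *Run (5) on $\mathbf y=\mathbf X\Theta+\boldsymbol\xi$, with noise variance $\nu^2\asymp1$. Suppose $\tau^2\asymp d_1/n$, $q\tau^2=O(1)$ and $\Theta/\tau$ is $q$-spiked. Let $\Theta,\Theta_0$ be deterministic, put $e_t=\|\Theta_t-\Theta\|_F^2$, and assume $e_0=O(1)$.*

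- *(a) For fixed $t$, $\tau_t^2=\frac{d_1}n(\nu^2+e_t+o_P(1))$. The tensor $\mathcal U_t/\tau$ has the form in Lemma C.2, with signal $\Theta/\tau$ and $\lambda=\tau_t/\tau$.*
- *(b) Suppose $R_0\asymp q\tau^2$ and $R_0\le C$. Suppose also that $d_1(\nu^2+R_0)/n\le(1+C\varepsilon)\tau^2$ and $L(\Theta,\tau)\le(1+C\varepsilon)R_0$. For small $\varepsilon$ and every large fixed $t$, w.h.p., $e_t\le(1+C'\varepsilon)R_0$ and $\tau_t^2\le(1+C'\varepsilon)\tau^2$.*

### C.1. Analysis of the Joint Low-rank Learning Step

Write $\bar{\mathcal W}=\sum_kw_k\mathcal W^{(k)}=\mathcal W^{(0)}+\bar\Delta$ and $h_{[j]}=\|\bar\Delta_{[j]}\|_\star$. Then $\sum_jh_{[j]}\le\bar h$.

**Proof of Theorem 4.2.** *A Gaussian representation.* Let $\boldsymbol\rho=\mathbf X\mathcal D+\boldsymbol\xi$ for a fixed tensor $\mathcal D$ with unit direction $\bar{\mathcal D}$. The part of $\mathbf X$ orthogonal to $\bar{\mathcal D}$ is independent of $\boldsymbol\rho$. Hence

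$$\mathbf X^\top\boldsymbol\rho/n=\mathcal D+\frac{\|\boldsymbol\rho\|_2}{n}\,\mathcal G+\omega\bar{\mathcal D}, \tag{C.1}$$

where $\mathcal G$ is standard Gaussian and independent of $\boldsymbol\rho$, and

$$\omega=\langle\mathbf X\bar{\mathcal D},\boldsymbol\rho\rangle/n-\|\mathcal D\|_F-\|\boldsymbol\rho\|_2\langle\mathcal G,\bar{\mathcal D}\rangle/n .$$

The scalar $\omega$ is centered, with variance at most $3(\nu^2+\|\mathcal D\|_F^2)/n$.

Condition on the pilots and apply (C.1) to each $\mathcal D_k=\mathcal W^{(k)}-\tilde{\mathcal W}_k$. The variable $\tau_S^2$ is within a factor $1+o_P(1)$ of its mean $\frac{d_1}n\sum_kw_k^2(\nu_k^2+\|\mathcal D_k\|_F^2)$. By independence across sources,

$$\mathcal Y=\bar{\mathcal W}+\tau_S\mathcal Z+\mathcal D,\qquad \|\mathcal D\|_F=O_P(\tau_S/\sqrt{d_1}),$$

where $\mathcal Z$ is a noise tensor independent of $\tau_S$.

*The noise level.* The hypothesis of Lemma C.1 fails for one source with probability at most $Cd_3e^{-cd_1}$. So w.h.p., for all $k$,

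$$\|\mathcal D_k\|_F^2=O\big(p/N_S+h_k\sqrt{d_1/N_S}+h_k^2d_1/N_S\big).$$

We have $w_k\asymp1/K$ and $\sum_kw_k^2h_k^2\le\bar h^2$. Also $\bar h^2=O(rd_3\cdot\bar h\tau)=O(rd_3)$, so $\bar h\sqrt{d_1/N_S}\to0$. Therefore

$$\tau_S^2\le(1+C\varepsilon)\nu_S^2d_1/N+O(\bar h^2d_1^2/N_S^2).$$

The last term is $o(\bar h^2/(rd_3)^2)$, and $\bar h^2/(rd_3)=O(\bar h^2\wedge\bar h\tau)=O(R)$. It follows that

$$\tau_S=o(\tau),\qquad (1+\beta)rd_3\tau_S^2\le(1+C\varepsilon)R_S+o(R),\qquad \bar h\tau_S=o(R). \tag{C.2}$$

For the third claim, use the first if $\bar h\ge\tau$. Otherwise use $\bar h\tau_S\le(\bar h^2+rd_3\tau_S^2)/\sqrt{rd_3}$.

*The error.* W.h.p., $\|\mathcal Y-\bar{\mathcal W}\|\le(y_++\varepsilon)\tau_S$. Since $|y-\eta(y)|\le4$, this gives $\|\mathcal E\|\le7\tau_S$. With (C.2), that proves the two spectral claims.

The function $\eta$ is Lipschitz and vanishes up to $y_++\varepsilon$. Weyl's inequality therefore gives $s_i(\mathcal A_{[j]})=O(s_i(\bar{\mathcal W}_{[j]}))$, and so

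$$\sum_{i>r}s_i(\mathcal A_{[j]})=O(h_{[j]})\quad\text{for every } j. \tag{C.3}$$

Thus $\mathcal E_{[j]}$ is within $O(h_{[j]})$ in nuclear norm of a matrix of rank $2r$. Consequently

$$\|\mathcal E_{[j]}\|_F^2\le\|\mathcal E\|\,\|\mathcal E_{[j]}\|_\star=O(r\tau_S^2+h_{[j]}\tau_S).$$

The slices with $h_{[j]}>r\tau_S$ contribute $O(\bar h\tau_S)$ in total.

On the other slices, $\bar{\mathcal W}/\tau_S$ is $rd_3$-spiked, and $L(\bar{\mathcal W}_{[j]},\tau_S)\le(1+\beta)r\tau_S^2+\kappa h_{[j]}\tau_S$. Apply Lemma C.2(a) to these slices conditionally on $\tau_S$, and then use (C.2). ∎

### C.2. Analysis of the Target-Specific Refinement Step

**Proof of Theorem 4.3.** Condition on source data for which Theorem 4.2 and (C.3) hold. Step 2 estimates $\Theta=\mathcal W^{(0)}-\hat{\mathcal W}^{\rm a}$.

*Zeroed slices.* Here $\Theta_{[j]}=\mathcal W^{(0)}_{[j]}$ has rank at most $r$. By (C.3), $h_{[j]}\gtrsim\sqrt{rd_1}\,\tau\gg r\tau$. Since $F(4r)\ge4r\,m(1)\ge2r$,

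$$L(\Theta_{[j]},\tau)\le2r\tau^2\le\tau^2F(h_{[j]}/\tau).$$

The total rank of these slices is $o(\bar h/\tau)=o(N_T/d_1)$.

*Retained slices.* By the screening rule, $\Theta_{[j]}$ has at most $2r+O(\sqrt{rd_1}/\zeta)=o(d_1)$ singular values above $\zeta\tau$. Also $\Theta_{[j]}=-\bar\Delta_{[j]}-\mathcal E_{[j]}$.

The function $g(x)=x^2-m(x)$ is nondecreasing with $g'(x)\le2x$. Hence $g(x')\ge g(x)-2x|x'-x|$. Expanding $\|\Theta_{[j]}\|_F^2$ and applying Weyl's inequality gives

$$L(\Theta_{[j]},\tau)\le L(\bar\Delta_{[j]},\tau)+\|\mathcal E_{[j]}\|_F^2+4h_{[j]}\|\mathcal E\|.$$

The first term is at most $\tau^2F(h_{[j]}/\tau)$.

By its definition, $F$ is superadditive. Summing over all slices and using Theorem 4.2,

$$L(\Theta,\tau)\le\tau^2F(\bar h/\tau)+(1+C\varepsilon)R_S+o(R)\le(1+C\varepsilon)R . \tag{C.4}$$

By (B.1), $\Theta/\tau$ is $q$-spiked with $q=1+R/\tau^2$.

*The starting point.* Write $\Theta=\mathcal L+\Delta+\mathcal E'$. Here $\mathcal L$ consists of the zeroed slices, while $\Delta$ and $\mathcal E'$ equal $-\bar\Delta$ and $-\mathcal E$ on the retained slices. Treat $\mathbf X'\mathcal E'$ as part of the noise. Since $\|\mathcal E'\|_F=o(1)$ and $\|\mathcal E'\|=o(\tau)$, identity (C.1) verifies the noise condition of Lemma C.1 w.h.p. That lemma and $\bar h\tau=O(1)$ give $e_0=O(1)$.

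*Conclusion.* By passing to subsequences, it suffices to treat two cases.

If $R\gtrsim\tau^2$, apply Lemma C.3(b) with $R_0=R$. Take $\varepsilon$ small and then $T$ large.

If $R=o(\tau^2)$, then (C.4) gives $\|\Theta\|=o(\tau)$, and $q=O(1)$. By Lemma C.3(a), $\|\mathcal U_{T-1}\|\le(y_++o_P(1))\tau_{T-1}$, so $\Theta_T=0$ w.h.p. The squared error is then $\|\Theta\|_F^2=L(\Theta,\tau)$, and (C.4) applies. ∎

### C.3. Proof of Supporting Lemmas

**Proof of Lemma C.1.** Let $\mathcal D=\hat\Theta-\mathcal L-\Delta$. Mirsky's inequality gives $\|\mathcal L+\mathcal D\|_\star\ge\|\mathcal L\|_\star+\|\mathcal D\|_\star-2\sqrt s\|\mathcal D\|_F$. Comparing objective values then yields

$$\frac1{2n}\|\mathbf X\mathcal D\|_2^2+\frac\lambda2\|\mathcal D\|_\star\le2\lambda\big(h+\sqrt s\|\mathcal D\|_F\big).$$

A standard Gaussian tensor has expected spectral norm at most $3\sqrt{d_1}$. So Fact B.2 applies to the cone $\|\mathcal D\|_\star\le\frac1{12}\sqrt{n/d_1}\,\|\mathcal D\|_F$.

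Inside this cone, $\|\mathcal D\|_F^2\le16\lambda(h+\sqrt s\|\mathcal D\|_F)$. Outside it, $\|\mathcal D\|_F\le48\sqrt{d_1/n}\,(h+\sqrt s\|\mathcal D\|_F)$. Either inequality gives the claim. ∎

**Proof of Lemma C.2.** We may confine $\lambda$ to a compact subset of $(0,\infty)$. A finite net shows that $\mathcal Z_{\mathbf a}=\sum_sa_s\mathcal Z_s$ has norm at most $y_++o_P(1)$, uniformly in $\mathbf a$.

*(i) Removing $\mathcal D$.* The claims about $\Theta^\circ$ in (c) follow from Weyl's inequality and $|y-\eta(y)|\le4$. The tensors $\Theta$ and $\mathcal D$ have $O(q)$ singular values above $\lambda\varepsilon/3$. Hence $\hat\Theta$ and $\Theta^\circ$ have rank $O(q)$, and only $O(q)$ terms of $\Phi_\lambda$ are nonzero.

Let $\Theta_{>1}$ be the part of the SVD of $\Theta$ with singular values above $1$. Then $\Theta^\circ-\Theta_{>1}$ has rank $O(q)$ and bounded norm, so

$$\|\Theta^\circ-\Theta_{>1}\|_\star=O(q),\qquad \|\Theta^\circ-\Theta\|_F^2=O(q). \tag{C.5}$$

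A Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm. Apply this to the odd extension of $\eta$ and to symmetric dilations. We obtain $\|\hat\Theta-\Theta^\circ\|_F=o_P(\sqrt q)$, which completes (c), and hence $\|\hat\Theta-\Theta^\circ\|_\star=o_P(q)$.

Since $\varphi$ is Lipschitz, Mirsky's inequality shows that removing $\mathcal D$ changes $\Phi_\lambda$ by $o_P(q)$. We may therefore assume $\mathcal D=0$.

*(ii) Stability in spectral norm.* The odd extension of $y-\eta(y)$ is continuous and vanishes at infinity. By Stone–Weierstrass, it is a uniform limit of polynomials in $(y\pm\mathrm i)^{-1}$. These are Lipschitz in spectral norm on symmetric matrices of any size. Thus $\mathsf S_\lambda(\mathcal U)$ is uniformly continuous in $(\lambda,\mathcal U)$ for the spectral norm, with a modulus that does not depend on the dimensions or on $\|\mathcal U\|$. Each term of $\Phi_\lambda$ has the same property, because $\varphi$ has a finite limit at infinity.

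Now perturb $\lambda$ and $\mathcal U$ by at most a small $\zeta$. All ranks remain $O(q)$. So $\hat\Theta$ changes by at most $\sqrt q\,\omega(\zeta)$ in Frobenius norm and $q\,\omega(\zeta)$ in nuclear norm, and $\Phi_\lambda$ changes by at most $q\,\omega(\zeta)$. Here $\omega(\zeta)\to0$ as $\zeta\to0$.

By a finite net and (B.3), it suffices to treat deterministic $(\mathbf a,\lambda)$. By scaling, we take $\lambda=1$. Then $\mathcal Z=\mathcal Z_{\mathbf a}$ is a noise tensor, and $\mathcal Z_s-a_s\mathcal Z$ is independent of it. The inner product of $\mathcal Z_s-a_s\mathcal Z$ with $\hat\Theta-\Theta$ is therefore $O_P(\sqrt{q/d_1})$. It remains to study

$$f_1(\Theta,\mathcal Z)=\|\hat\Theta-\Theta\|_F^2,\qquad f_2(\Theta,\mathcal Z)=\langle\mathcal Z,\hat\Theta-\Theta\rangle-\Phi_1(\Theta+\mathcal Z).$$

Split the SVD as $\Theta=\Theta'+\Theta''$, where $\Theta''$ has the singular values at most $\zeta<1$. By (C.5), $\langle\hat\Theta,\Theta''\rangle=\langle\hat\Theta-\Theta_{>1},\Theta''\rangle=O(q\zeta)$. Also $\langle\mathcal Z,\Theta''\rangle=o_P(q)$. Up to errors $q\,\omega(\zeta)+o_P(q)$, with $\omega$ enlarged, stability gives

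$$f_1(\Theta,\mathcal Z)\approx f_1(\Theta',\mathcal Z)+\|\Theta''\|_F^2,\qquad f_2(\Theta,\mathcal Z)\approx f_2(\Theta',\mathcal Z). \tag{C.6}$$

*(iii) Decoupling the spikes.* Consider one slice $U\operatorname{diag}(x_i)V^\top$ of $\Theta'$, of rank $s=o(d_1)$, with noise $Z$. Fix $\zeta'>0$.

We claim that there are a finite matrix $J$ and unit vectors $u,v$, depending only on $\zeta'$ and $\beta$, with the following property. With probability $1-e^{-cd_1}$, some $Z'$ with $\|Z'-Z\|\le\zeta'$ satisfies, in suitable orthonormal bases,

$$U\operatorname{diag}(x_i)V^\top=\bigoplus_{i\le s}x_iuv^\top\oplus0,\qquad Z'=\bigoplus_{i\le s}J\oplus Z'',\qquad \|Z'\|\le y_+ . \tag{C.7}$$

To prove this, cut $[y_-,y_+]$ into intervals of length at most $\zeta'/3$. Let $c_l$ be their centers and $\pi_l>0$ their masses under the Marchenko–Pastur singular value law. Round each singular value of $Z$ to the nearest center. This gives $\tilde Z=\sum_lc_lA_lB_l^\top$, where $A_l,B_l$ have about $\pi_ld_2$ orthonormal columns. Let $A_0$ complete the left basis.

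The two singular bases are independent, Haar distributed, and independent of the singular values. Concentration for fixed vectors and a net of size $e^{o(d_1)}$ then give two approximations. Each holds within any fixed tolerance in spectral norm, with probability $1-e^{-cd_1}$.

- The matrix $[A_l^\top U/\sqrt{\beta\pi_l},\ B_l^\top V/\sqrt{\pi_l}]$ is close to a matrix $[E_l,H_l]$ with $2s$ orthonormal columns.
- The matrix $A_0^\top U$ is close to $\sqrt{1-\beta}\,E_0$, where $E_0$ has orthonormal columns. Terms involving $E_0$ are omitted when $\beta=1$.

Hence the orthonormal frames

$$U'=\sqrt{1-\beta}\,A_0E_0+\sum_l\sqrt{\beta\pi_l}\,A_lE_l,\qquad V'=\sum_l\sqrt{\pi_l}\,B_lH_l$$

are close to $U$ and $V$.

For each $i$, take the $i$-th columns of $A_0E_0$, $A_lE_l$ and $A_lH_l$ on the left, and those of $B_lE_l$ and $B_lH_l$ on the right. The resulting pairs of subspaces reduce $\tilde Z$ and are orthogonal for different $i$. They contain the $i$-th columns of $U'$ and $V'$. In these bases, neither those columns nor the restriction of $\tilde Z$ depends on $i$.

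Finally, rotate $\tilde Z$ by orthogonal matrices close to the identity that carry $U',V'$ to $U,V$. This gives $Z'$ and proves (C.7).

*(iv) Summation.* By Fact B.1, for each fixed $x$,

$$f_1(xu_1v_1^\top,Z)\to m_\varepsilon(x):=m(x)+(\eta_0-\eta)(y(x))^2,\qquad f_2(xu_1v_1^\top,Z)\to0,$$

where $u_1,v_1$ are any unit vectors. Apply (C.7) with $s=1$, together with stability. This shows that the deterministic numbers $f_1(xuv^\top,J)$ and $f_2(xuv^\top,J)$ are within $\omega_1(\zeta')$ of these limits, where $\omega_1(\zeta')\to0$. The modulus does not depend on $x$, so the bound holds for all $x\ge0$ at once.

W.h.p., (C.7) holds in every slice, and $f_1,f_2$ are additive over its blocks. The tensor $\Theta'$ has $O(q/\zeta^2)$ spikes. Letting $\zeta'\to0$ gives

$$f_1(\Theta',\mathcal Z)=\sum_im_\varepsilon(s_i(\Theta'))+o_P(q),\qquad f_2(\Theta',\mathcal Z)=o_P(q).$$

Now let $\zeta\to0$ in (C.6), noting that $m_\varepsilon(x)=x^2$ for small $x$. This proves (b).

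Wherever $m_\varepsilon\ne m$, we have $m\ge\sqrt\beta$ and $\eta_0(y(x))^2\le12\varepsilon$. Hence $m_\varepsilon\le(1+C\varepsilon)m$, which proves (a). ∎

**Proof of Lemma C.3.** (a) Let $\mathcal D_t=\Theta-\Theta_t$. Let $\bar{\mathcal D}_0,\bar{\mathcal D}_1,\dots$ and $\bar{\mathbf v}_0,\bar{\mathbf v}_1,\dots$ be the Gram–Schmidt sequences of the $\mathcal D_t$ and the $\mathbf v_t$. At a degenerate step, choose any new orthogonal unit vector.

Condition on $\boldsymbol\xi$ and reveal $\mathbf X\bar{\mathcal D}_0,\ \mathbf X^\top\bar{\mathbf v}_0,\ \mathbf X\bar{\mathcal D}_1,\dots$ in this order. Given the past, $\mathbf X\bar{\mathcal D}_t$ is standard Gaussian on the complement of $\bar{\mathbf v}_0,\dots,\bar{\mathbf v}_{t-1}$. Complete it with independent coordinates to a standard Gaussian vector $\mathbf g_t$. In the same way, complete the part of $\mathbf X^\top\bar{\mathbf v}_t$ orthogonal to $\bar{\mathcal D}_0,\dots,\bar{\mathcal D}_t$ to a standard Gaussian tensor $\mathcal G_t$.

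The noise $\boldsymbol\xi$ and all the $\mathbf g_t,\mathcal G_t$ are independent. With remainders measured in Euclidean norm,

$$\mathbf X\mathcal D_t=\sum_{s\le t}\langle\bar{\mathcal D}_s,\mathcal D_t\rangle\mathbf g_s+\sum_{s<t}\langle\mathcal G_s,\mathcal D_t\rangle\bar{\mathbf v}_s+O_P(\|\mathcal D_t\|_F), \tag{C.8}$$

$$\mathbf X^\top\mathbf v_t=\sum_{s\le t}\langle\bar{\mathbf v}_s,\mathbf v_t\rangle\mathcal G_s+\sum_{s\le t}\langle\mathbf g_s,\mathbf v_t\rangle\bar{\mathcal D}_s+O_P(\|\mathbf v_t\|_2). \tag{C.9}$$

The remainders come from the finitely many added coordinates.

Put $\varrho=\tau\sqrt q$. Then $n^{-1/2}=o(\varrho)$ and $qd_1=O(n)$. We show by induction that $e_t=O_P(1)$ and

$$\mathbf v_t=\boldsymbol\xi+\sum_{s\le t}\langle\bar{\mathcal D}_s,\mathcal D_t\rangle\mathbf g_s+o_P(\sqrt n\varrho). \tag{C.10}$$

For $t=0$ this is exact.

Assume (C.10) at time $t$. The Gram matrix of $(\boldsymbol\xi,\mathbf g_0,\dots,\mathbf g_t)/\sqrt n$ equals $\operatorname{diag}(\nu^2,1,\dots,1)+O_P(n^{-1/2})$. This gives the formula for $\tau_t^2$. It also gives

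$$\langle\mathbf g_s,\mathbf v_t\rangle/n=\langle\bar{\mathcal D}_s,\mathcal D_t\rangle+o_P(\varrho).$$

Set $a_s=\langle\bar{\mathbf v}_s,\mathbf v_t\rangle/\|\mathbf v_t\|_2$. Then (C.9) becomes

$$\mathcal U_t=\Theta+\tau_t\sum_{s\le t}a_s\mathcal G_s/\sqrt{d_1}+o_P(\varrho),$$

which is the required form. Lemma C.2(a) gives $e_{t+1}=O_P(\varrho^2)$. Lemma C.2(b) gives

$$\sum_{s\le t}\langle\mathcal G_s,\mathcal D_{t+1}\rangle\bar{\mathbf v}_s=-\sqrt{d_1}\,\tau_t\Phi_{\tau_t}(\mathcal U_t)\frac{\mathbf v_t}{\|\mathbf v_t\|_2}+o_P(\sqrt{d_1}\,\tau q)=-\frac{d_1}n\Phi_{\tau_t}(\mathcal U_t)\mathbf v_t+o_P(\sqrt n\varrho).$$

Inserted in (C.8), this cancels the last term of (5). So (C.10) holds at time $t+1$.

(b) Let $\vartheta=R_0/(\nu^2+R_0)$, which is bounded away from $1$, and let $z_t=e_t/R_0$. Part (a), Lemma C.2(a) and (B.3) give

$$z_{t+1}\le(1+C\varepsilon)\max\{1,\ 1-\vartheta+\vartheta z_t\}+o_P(1).$$

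We have $\vartheta z_0=O(1)$. For small $\varepsilon$, the right side is a contraction with fixed point at most $1+C''\varepsilon$. This bounds $e_t$ after a fixed number of steps, and part (a) then bounds $\tau_t$. ∎

## D. Analysis of the Lower Bound

We use the following observation twice. Suppose a prior satisfies $\mathbb E\|\Theta\|_F^4=O(b^2)$, and some estimator has squared error at most $b$ w.h.p. under it. Then

$$\text{the Bayes mean squared error is at most }(1+o(1))b. \tag{D.1}$$

To see this, project the estimator onto the ball of radius $A\sqrt b$. The event on which the estimator fails contributes $o(b)$. The event $\|\Theta\|_F>A\sqrt b$ contributes $O(b/A^2)$. Now let $A\to\infty$.

**Lemma D.1** (Bayes error of the shift). *Let $\nu\asymp1$, let $q\ge1$ be an integer, and suppose $q\tau^2=O(1)$. Let $\Delta=\tau\sum_{i\le q}x_iu_iv_i^\top$, where each term lies in one slice and each slice receives at most $r$ terms. The $x_i$ lie in a fixed compact subset of $(0,\infty)$, and the $u_i,v_i$ are independent uniform unit vectors.*

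*Let $\operatorname{mmse}_n$ be the Bayes mean squared error for $\Delta$ from $n$ Gaussian measurements with noise variance $\nu^2$. Put $B=\tau^2\sum_im(x_i)$. If $n\le(1+o(1))\,d_1(\nu^2+B)/\tau^2$, then $\operatorname{mmse}_n\ge(1-o(1))B$.*

### D.1. Proof of Theorem 4.4

Suppose that, along a subsequence, some estimator has squared error at most $(1-\delta)R$ w.h.p., uniformly over $\mathbb W(r,\mathbf h)$. Pass to a further subsequence on which $h/\tau\to t\in[0,\infty]$.

*The shift.* Draw $\Delta$ as in Lemma D.1, supported on the last $d_1-r$ rows and last $d_2-r$ columns of each slice. Choose its spikes as follows.

- If $t=\infty$, take $q=\lfloor h/(x_*\tau)\rfloor\le rd_3$ and $x_i=x_*$. Then $B=(1+o(1))(R-R_S)$.
- If $0<t<\infty$, take a fixed finite list with $\sum_ix_i<t$ and $\sum_im(x_i)>(1-\delta/4)F(t)$.
- If $t=0$, take $q=1$ and $x_1=\beta^{1/4}$, with $h\beta^{-1/4}$ in place of $\tau$. Then $B=h^2\ge R-R_S$. If $h=0$, omit $\Delta$.

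In each case $\|\Delta\|_\star\le h$ and $B\ge(1-\delta/4)(R-R_S)$ eventually. The sample size condition of Lemma D.1 holds for $n=N_T$ by (6). In the first case this is because $R-B\to0$, and in the other two because $R\to0$. Finally, $qd_1/N=o(R)$, because $N\gg N_T$ in the first case and $rd_3\to\infty$ in the others.

*The shared part.* Suppose slice $j$ receives $q_j$ spikes. For all $k\ge1$, set

$$\mathcal W^{(k)}_{[j]}=\begin{pmatrix}\Lambda I_{r-q_j}&G_j\\ H_j&H_jG_j/\Lambda\end{pmatrix},\qquad \mathcal W^{(0)}=\mathcal W^{(1)}+\Delta .$$

The displayed matrix has rank $r-q_j$, so these parameters lie in $\mathbb W(r,\mathbf h)$.

Let $\mathcal I=\sum_{k\ge0}N_k/\nu_k^2=(1+o(1))N/\nu_S^2$. Give $G_j,H_j$ independent $N(0,4/(\delta\mathcal I))$ entries. The number of these entries is

$$D_1=(1-o(1))(rd_3-q)(d_1+d_2).$$

Choose the known number $\Lambda$ so large that deleting $H_jG_j/\Lambda$ changes the joint law of $(G,H,\Delta,\text{data})$ by $o(1)$ in total variation, and changes the target by $o_P(\sqrt R)$. We delete this term. The supports of $(G,H)$ and $\Delta$ are then disjoint, so their Bayes errors add.

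Given $\Delta$, estimating $(G,H)$ is a Gaussian linear problem. Its expected posterior precision matrix is $(1+\delta/4)\mathcal I$ times the identity. By Jensen's inequality, its Bayes error is at least

$$\frac{D_1}{(1+\delta/4)\mathcal I}\ge(1-\delta/4)R_S-o(R).$$

Given $(G,H)$, the sources carry no information about $\Delta$, and Lemma D.1 applies. The total Bayes error is therefore at least $(1-\delta/4-o(1))R$.

The norm of $(G,H,\Delta)$ has fourth moment $O(R^2)$. So (D.1) bounds the same Bayes error by $(1-\delta+o(1))R$, a contradiction. ∎

### D.2. Proof of Lemma D.1

We bound the information in a large sample from both sides. The two bounds agree, which forces iteration (5) to be Bayes optimal at smaller sample sizes as well.

Define

$$B(s)=\frac{\tau^2}s\sum_im(x_i\sqrt s),\qquad n(s)=\frac{d_1s}{\tau^2}\big(\nu^2+B(s)\big).$$

The function $B$ is nonincreasing, with $B(1)=B$ and $B(0)=\mathbb E\|\Delta\|_F^2$. Since $sB(s)$ increases, $n'(s)\ge d_1\nu^2/\tau^2$.

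Fix a large $S$. Let $I$ be the mutual information between $\Delta$ and $\lceil n(S)\rceil$ measurements, and put

$$\Gamma=\sum_i\big[(1+\beta)\log(Sx_i^2)-\beta\log\beta\big].$$

The constants $c,C$ below do not depend on $S$.

*Step 1: the iteration bounds the Bayes error.* Since $r\ll d_1$, the Gram matrices of the $u_i$ and of the $v_i$ within each slice are uniformly $o_P(1)$-close to the identity. So the singular values of $\Delta$ are $(1+o_P(1))\tau x_i$. The cross terms in $\|\Delta\|_F^2$ are uncorrelated, so $\mathbb E\|\Delta\|_F^4=O(q^2\tau^4)$.

For fixed $s>0$, apply Lemma C.3(b) with $\Theta_0=0$, scale $\tau/\sqrt s$ and $R_0=B(s)$. Use (D.1) and let $\varepsilon\to0$. This gives

$$\operatorname{mmse}_{\lceil n(s)\rceil}\le B(s)+o(q\tau^2). \tag{D.2}$$

The left side is monotone in $s$, and the functions $B(s)/(q\tau^2)$ are equicontinuous. Hence (D.2) holds uniformly on $[0,S]$.

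*Step 2: an upper bound on $I$.* Given $t$ measurements and the next covariate, the next response can be predicted with mean squared error $\nu^2+\operatorname{mmse}_t$. The chain rule and the Gaussian maximum entropy bound give

$$2I\le\sum_{0\le t<\lceil n(S)\rceil}\log(1+\operatorname{mmse}_t/\nu^2).$$

Suppose the lemma fails. Then $\operatorname{mmse}_n\le(1-4\alpha)B$ along a subsequence, for some fixed $\alpha\in(0,1/4)$.

For $s\in[1+\alpha,1+2\alpha]$, we eventually have $n(s)\ge n$, and $B(s)\ge B/s\ge(1-2\alpha)B$. On this interval, (D.2) therefore improves by $2\alpha B$. The interval covers at least $\alpha d_1\nu^2/\tau^2-1$ sample sizes, and each corresponding logarithm drops by at least $2\alpha B/(\nu^2+B)$. Since $B\asymp q\tau^2$,

$$2I\le\int_0^S\log\big(1+B(s)/\nu^2\big)\,dn(s)-cqd_1+o(qd_1)$$

for some $c>0$.

Integrating by parts twice shows that the integral equals

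$$n(S)\log\big(1+B(S)/\nu^2\big)-\frac{d_1S}{\tau^2}B(S)+\frac{d_1}{\tau^2}\int_0^SB(s)\,ds .$$

The first two terms sum to at most $d_1SB(S)^2/(\tau^2\nu^2)\le Cqd_1/S$. By (B.2), the third is at most $d_1(\Gamma+Cq/S)$. Thus

$$2I/d_1\le\Gamma-cq+Cq/S+o(q). \tag{D.3}$$

*Step 3: the data locate the singular vectors.* Run (5) on all $\lceil n(S)\rceil$ measurements, with $\varepsilon$ small and the number of iterations large, depending on $S$. Truncate each slice of the output to the number of spikes in that slice. Call the result $\tilde\Delta$, and let $\mathcal D=\Delta-\tilde\Delta$.

By Lemma C.2(c), the truncation moves the output by $o_P(\tau\sqrt q)$. Together with Lemma C.3(b), this gives, w.h.p.,

$$\|\mathcal D\|_F^2\le(1+\beta+1/S)\,q\tau^2/S.$$

It also gives $\mathcal D=\mathcal D'+\mathcal D''$, with $\|\mathcal D'\|\le14\tau/\sqrt S$ and $\|\mathcal D''\|_F=o(\tau\sqrt q)$.

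Choose orthogonal projections $P,Q$, of corank $r$ in each slice, with $P\tilde\Delta=0$ and $\tilde\Delta Q=0$. Then

$$\|P\Delta\|_F^2+\|\Delta Q\|_F^2\le\|\mathcal D\|_F^2+\|P\Delta Q\|_F^2 .$$

With $\Delta^\dagger$ the pseudoinverse, $P\Delta Q=P\mathcal D\,\Delta^\dagger\Delta Q$. Since $\Delta Q=\mathcal DQ$,

$$\|P\Delta Q\|_F\le\|\mathcal D'\|\,\|\Delta^\dagger\|\,\|\mathcal D\|_F+\|\mathcal D''\|_F\le CS^{-1/2}\|\mathcal D\|_F+o(\tau\sqrt q).$$

Using the near-orthonormality of the $u_i$ and of the $v_i$, we conclude that w.h.p.

$$\sum_iSx_i^2\big(\|Pu_i\|_2^2+\|Qv_i\|_2^2\big)\le(1+\beta+C/S)\,q. \tag{D.4}$$

*Step 4: a lower bound on $I$.* For a fixed $P$, the variable $\|Pu_i\|_2^2$ has the $\mathrm{Beta}(\frac{d_1-r}2,\frac r2)$ law. With $\mathrm B$ the beta function,

$$\mathbb E\|Pu_i\|_2^{-(d_1-r-2)}=\frac{\mathrm B(1,r/2)}{\mathrm B((d_1-r)/2,\,r/2)}=e^{o(d_1)}.$$

For the data-dependent $P$, the Donsker–Varadhan inequality therefore gives

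$$I(u_i;\text{data})\ge(d_1-r-2)\,\mathbb E\log(1/\|Pu_i\|_2)-o(d_1).$$

The same holds for $v_i$, with $d_2$ and $Q$. These $2q$ vectors are independent, so their mutual informations with the data sum to at most $I$. Hence

$$2I/d_1\ge(1-o(1))\,\mathbb E\sum_i\Big[\log\|Pu_i\|_2^{-2}+\beta\log\|Qv_i\|_2^{-2}\Big]-o(q).$$

The summands are nonnegative, so we may restrict the expectation to the event (D.4). Apply $\log(1/z)\ge1-z$ with $z=Sx_i^2\|Pu_i\|_2^2$ and with $z=Sx_i^2\|Qv_i\|_2^2/\beta$. Summing and using (D.4) gives

$$2I/d_1\ge\Gamma-Cq/S-o(q).$$

For large $S$ this contradicts (D.3). ∎
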